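# Consistent generalized sampling with wavelets: a linear rate without smoothness, and $L^2$ quasi-optimality away from resonant bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the reconstruction of a function of one variable from its $M$ lowest Fourier samples by minimizing the $\ell^1$ norm of its wavelet coefficients, subject to exact agreement with the data. Poon proved that $\mathcal O(N)$ samples recover the first $N$ coefficients when the wavelet is smooth enough and the sampling density is rational and strictly below the Nyquist value. She left open whether smoothness is needed. We prove the linear rate for every compactly supported orthonormal multiresolution wavelet and every density up to and including the Nyquist value, with an error constant arbitrarily close to 2.

We then pass from $\ell^1$ to $L^2$. For periodized bases and boundary-corrected Daubechies bases on $[0,1]$, sampled at integer frequencies, every minimizer obeys an error bound of the same form as least squares. This holds for all square-integrable signals and arbitrary noise, with a uniform constant provided that $M$ stays away from certain dyadic resonances. Some such proviso is necessary: for every periodized Daubechies basis, the worst minimizer loses a factor of at least order $\sqrt{\log M}$ when $M-1$ is a large power of two.

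**Keywords:** Generalized sampling, wavelets, Fourier series, basis pursuit, conjugate function

**2020 MSC:** 94A20, 42C40, 65T60, 42A50

## 1 Introduction

Many measuring devices return Fourier samples of a signal that is better described by wavelets. Generalized sampling asks how to convert the first kind of information into the second. Let $\{s_l\}_{l\in\mathbb Z}$ be a Fourier basis, let $\{w_\lambda\}_{\lambda\in\mathbb N}$ be an orthonormal wavelet system ordered by scale, and put $U=(\langle w_\lambda,s_l\rangle)_{l,\lambda}$. Given data $y$ on the set $\Lambda_M$ of the $M$ lowest frequencies, we consider

$$
\min_{\eta\in\ell^1(\mathbb N)}\|\eta\|_{\ell^1}\quad\text{subject to}\quad P_{\Lambda_M}U\eta=y. \tag{1.1}
$$

A solution $\xi$ defines the reconstruction $\tilde f=\sum_\lambda\xi_\lambda w_\lambda$. The method reproduces the data and has no parameter to tune. The question is how accurate it is.

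### 1.1 Existing approaches to generalized sampling

Consistent reconstruction goes back to Unser and Aldroubi [17]. Adcock and Hansen [3] obtained stability by fitting $N<M$ coefficients in the least squares sense. Adcock, Hansen and Poon [4] showed that $M=\mathcal O(N)$ Fourier samples then suffice for all compactly supported multiresolution wavelets. The resulting $L^2$ error is at most a constant times the sum of the noise and the error of best approximation by the first $N$ wavelets. Such a bound is called *quasi-optimal*. The PBDW method [14, 6] is a consistent linear method with the same guarantee. Both methods require the user to choose $N$.

Problem (1.1) was analysed by Poon [15]. For exact samples of $f=\sum x_\lambda w_\lambda$, her main result [15, Theorem 2.3] is

$$
\|\xi-x\|_{\ell^1}\le 6\,\|P_{[N]}^\perp x\|_{\ell^1}, \tag{1.2}
$$

for a rational sampling density strictly below the Nyquist value, in two cases.

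- If $|\hat\phi(\omega)|\le C(1+|\omega|)^{-\alpha}$ with $\alpha\ge1$, then $M=CN^{1+1/(2\alpha-1)}$ suffices.
- If $\hat\phi$, $\hat\psi$ and their first two derivatives decay in this way with $\alpha\ge3/2$, then $M=CN$ suffices.

She verifies the second hypothesis for Daubechies wavelets with at least seven vanishing moments. For the Haar wavelet the theorem requires $M=CN^2$. These are the guarantees for (1.1) recorded in the later accounts [12, 16].

The experiment in [15, Section 6] suggests two stronger statements. One is that the linear rate needs no smoothness, which is posed there as an open problem. The other is that (1.1) is as accurate in $L^2$ as least squares. The second does not follow from (1.2), even for smooth wavelets. For a smooth signal and $v$ vanishing moments, the right side of (1.2) is in general of order $N^{1/2-v}$, whereas the best $L^2$ error is of order $N^{-v}$.

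### 1.2 Main results and overview

Theorem 2.1 solves the open problem. It gives the linear rate for all compactly supported orthonormal multiresolution wavelets, removes both restrictions on the density, and replaces the constant 6 by any number above 2.

Theorem 2.2 concerns periodized and boundary-corrected bases on $[0,1]$ with samples at the integers. It shows that every solution of (1.1) is quasi-optimal in $L^2$ and robust to noise, with a constant governed by the distance of $M$ from a set of resonant values. The constant is uniformly bounded for at least half of the values of $M$ in each dyadic block, and it is bounded on average. Theorem 2.4 shows that it is not bounded for all $M$. Thus the second statement suggested by the experiment is true away from the resonances and false in general.

The results are stated in Section 2 and proved in Sections 3, 4 and 5.

### 1.3 Related works

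Adcock [1] gave a deterministic analysis of weighted versions of (1.1) for pointwise data, with errors controlled by weighted $\ell^1$ tails. Recovery from randomly subsampled Fourier data is studied in [5, 2]. Those results concern sparse approximation, hold with high probability and involve logarithmic factors. Our estimates are deterministic and compare with linear approximation. We know of no earlier $L^2$ quasi-optimality theorem for (1.1).

Several tools are borrowed. The passage from a null space inequality to an $\ell^1$ bound is standard [9]. Testing against scaling functions at a single level is also the starting point of [4, 15]. Replacing noise by a signal with the same data is the idea behind the quotient property [18, 7]. Trigonometric dual certificates are familiar from super-resolution [8], and fractional powers of analytic functions are a classical device for conjugate functions [19]. The new step is to compare the dual certificate with its dyadic translates, which converts optimality into an inequality between a function and its conjugate.

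### 1.4 Notation

For a sampling density $\epsilon\in(0,1]$, let $\mathbb T=\mathbb R/\epsilon^{-1}\mathbb Z$, and let $|t|$ be the distance from $t\in\mathbb T$ to $0$. The norm of $L^2(\mathbb T)$ is $\|\cdot\|$, and inner products are linear in the first argument. Put

$$
s_l(t)=\sqrt\epsilon\,e^{2\pi i\epsilon lt},\qquad \Lambda_M=\{-\lfloor M/2\rfloor,\dots,\lceil M/2\rceil-1\}.
$$

We write $f[l]=\langle f,s_l\rangle$ and $\hat f_M=(f[l])_{l\in\Lambda_M}$. The orthogonal projection onto $\mathcal S_M=\operatorname{span}\{s_l:l\in\Lambda_M\}$ is $S_M$. For sequences, $P_\Omega$ is restriction to $\Omega$, and $[N]=\{1,\dots,N\}$. On the line, $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}\,dt$.

## 2 Accuracy of the consistent scheme

### 2.1 The wavelet reconstruction spaces

Let $\phi$ and $\psi$ be an orthonormal scaling function and wavelet of a multiresolution analysis, both supported in $[0,a]$. No regularity is assumed, not even boundedness. Write $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and similarly $\phi_{j,k}$. We consider three systems.

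**(Z)** *The system of [15].* It consists of the $\phi_{0,k}$ with $|k|<\lceil a\rceil$, and the $\psi_{j,k}$ with $j\ge0$ and $-\lceil a\rceil<k<2^j\lceil a\rceil$. These vanish outside $[-T_1,T_2]$, where $T_1=\lceil a\rceil-1$ and $T_2=2\lceil a\rceil-1$. We allow any real $\epsilon\in(0,1/(T_1+T_2)]$, and identify $\mathbb T$ with an interval $I\supset[-T_1,T_2]$ of length $1/\epsilon$. The coarsest level is $j_0=0$.

**(P)** *The periodized basis* of $L^2[0,1]$ generated by $\phi$ and $\psi$, with any coarsest level $j_0\ge0$, and with $\epsilon=1$.

**(B)** *The boundary-corrected Daubechies basis* of $L^2[0,1]$ from [10], with $v$ vanishing moments, an admissible coarsest level $j_0$, and any $\epsilon\in(0,1]$.

In each case the scaling functions of the system are assigned level $j_0$, and $\{w_\lambda\}$ is ordered by level. Its closed span is $\mathcal W$. For $R>j_0$, let $Q_R$ be the orthogonal projection onto the span of the $N_R$ elements of level less than $R$. We have $N_R\ge2^R$, with equality for (P) and (B).

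Problem (1.1) has a solution whenever it is feasible. Indeed, the rows of $U$ lie in $c_0$, so the constraint set is weak-* closed in $\ell^1$.

### 2.2 Main results

**Theorem 2.1.** *Consider (Z), (P) or (B), and let $\vartheta>0$. There is a constant $C$, depending only on $\vartheta$ and the wavelet system and not on $\epsilon$, with the following property. If $N\in\mathbb N$, $M\ge CN/\epsilon$ and $x\in\ell^1(\mathbb N)$, then every solution $\xi$ of (1.1) with $y=P_{\Lambda_M}Ux$ satisfies*

$$
\|\xi-x\|_{\ell^1}\le(2+\vartheta)\,\|P_{[N]}^\perp x\|_{\ell^1}.
$$

The order $N$ is optimal, since exact recovery on an $N$-dimensional space requires $M\ge N$.

**Theorem 2.2.** *Consider (P) or (B) with $\epsilon=1$. There are an integer $K\ge2$ and a constant $C$, depending only on the wavelet system, with the following property. Let $R>j_0$ and $K2^R\le M<2K2^R$, and put*

$$
\delta_M=\operatorname{dist}\big(2^{1-R}(M-1),\,\mathbb Z\big).
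$$

*For every $f\in L^2[0,1]$ and every $y\in\mathbb C^{\Lambda_M}$, problem (1.1) has a solution, and every solution satisfies*

$$
\|f-\tilde f\|\le \frac{C}{\sqrt{\delta_M+M^{-1}}}\Big(\|f-Q_Rf\|+\|y-\hat f_M\|_{\ell^2}\Big). \tag{2.1}
$$

The coefficients of $f$ need not be summable, and the method is given neither $R$ nor the noise level. We call $M$ *resonant* when $\delta_M=0$. The resonances correspond to a fixed finite set of values of $(M-1)/2^R$, namely the half-integer multiples in $[K,2K]$.

**Corollary 2.3.** *In the setting of Theorem 2.2, the following hold.*

*(i) For $R\ge2$, at least half of the $M\in[K2^R,2K2^R)$ have $\delta_M\ge1/4$. So does $M=\lfloor2^m/3\rfloor$ for all large $m$.*

*(ii) The mean of $(\delta_M+M^{-1})^{-1/2}$ over $M\in[K2^R,2K2^R)$ is bounded independently of $R$.*

*(iii) For (B), if $\delta_M\ge1/4$ and $f\in H^s[0,1]$ with $0<s\le v$, then*

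$$
\|f-\tilde f\|\le C_s\big(M^{-s}\|f\|_{H^s}+\|y-\hat f_M\|_{\ell^2}\big).
$$

*Proof.* Over the block, $2^{1-R}(M-1)$ modulo 1 takes each multiple of $2^{1-R}$ equally often. This gives the first claim of (i). It also bounds the mean in (ii) by

$$
2^{1-R}\Big((2K2^R)^{1/2}+2\sum_{1\le k\le2^R}(k2^{1-R})^{-1/2}\Big)\le C.
$$

If $M=\lfloor2^m/3\rfloor$, then $|M-1-2^m/3|\le2$, so $\delta_M\ge1/3-2^{2-R}$. Part (iii) follows from the standard estimate $\|f-Q_Rf\|\le C_s2^{-Rs}\|f\|_{H^s}$ for the bases of [10], whose approximation spaces contain the polynomials of degree less than $v$. ∎

**Theorem 2.4.** *Consider (P) for a Daubechies wavelet of any order, Haar included. There is $c>0$ such that, for all large $j$ and $M=2^{j+1}+1$, there are a nonzero $f\in\mathcal S_M$ and a solution of (1.1) with $y=\hat f_M$ for which*

$$
\|f-\tilde f\|\ge c\sqrt{\log M}\,\|f\|.
$$

Since $\|f\|\ge\|f-Q_Rf\|$ for every $R$, no choice of $K$ makes (2.1) hold with a bounded constant for all $M$.

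### 2.3 Discussion

The proof in [15] estimates $U^*P_{\Lambda_M}U$, which is a sharp frequency cut-off. The error $h=\tilde f-f$ is, however, orthogonal to all of $\mathcal S_M$, so we may test it against a positive low-pass kernel instead. Continuity of translation in $L^2$ then takes the place of Fourier decay. This is the reason for Theorem 2.1.

The $L^2$ bound must also prevent the error from concentrating in space. Let $p\in\mathcal S_M$ be the dual certificate. A local average $u$ of $\operatorname{Re}(h\bar p)$ measures the local $\ell^1$ mass of the coefficients of $h$. Only frequencies near the two ends of $\Lambda_M$ contribute to $u$. Translating $p$ by $\pm\tau$ therefore changes $u$ approximately into $u\cos\alpha\pm\tilde u\sin\alpha$, where $\tilde u$ is the conjugate function and $\alpha=\pi(M-1)\tau$.

Dyadic translations preserve the bounds on the wavelet coefficients of $p$. Unless $\alpha$ is a multiple of $\pi/2$, this forces $|\tilde u|$ to be smaller than $u$ by a fixed factor, up to errors. But $\|\tilde u\|=\|u\|$, so $u$ must be small. Section 4 makes this argument precise.

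## 3 Proof of Theorem 2.1

### 3.1 Preliminary results

Call a finite family in $L^2(\mathbb T)$ *localized at level $j$ with constant $A$* if its members can be assigned centres so that the following hold. Each member has norm at most 1 and vanishes at distance greater than $A2^{-j}$ from its centre. Every arc of length $2^{-j}$ contains at most $A$ centres, counted with multiplicity.

**Lemma 3.1.** *For each of the three systems there are $A\ge1$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$, both independent of $\epsilon$, such that the following hold.*

*(a) The $w_\lambda$ of level $j$ are localized at level $j$ with constant $A$.*

*(b) For each $R>j_0$ there is a family $\{\varphi_{R,k}\}_k$, localized at level $R$ with constant $A$, such that*

$$
Q_Rh=\sum_k\langle h,\varphi_{R,k}\rangle\varphi_{R,k}\quad(h\in\mathcal W),\qquad \|\varphi_{R,k}(\cdot-t)-\varphi_{R,k}\|\le\varpi(2^R|t|).
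$$

*(c) $\sum_{\lambda\le N_R}|\langle\varphi_{R,k},w_\lambda\rangle|\le A$ for all $R$ and $k$.*

*Proof.* Part (a) is immediate from the definitions.

For (P) and (B), let $\varphi_{R,k}$ be the scaling functions of level $R$. For (Z), take the nonzero functions $1_I\phi_{R,k}$. In that case the system is part of an orthonormal wavelet basis of $L^2(\mathbb R)$. Hence $Q_Rh=\sum_{k\in\mathbb Z}\langle h,\phi_{R,k}\rangle\phi_{R,k}$ on the line for $h\in\mathcal W$, and multiplication by $1_I$ gives the formula in (b).

In all cases $\varphi_{R,k}$ is the periodization of a translate of $2^{R/2}g(2^R\cdot)$, where $g$ belongs to a fixed compact subset of $L^2(\mathbb R)$ with uniformly bounded supports. This subset is finite for (P) and (B). For (Z) it consists of the restrictions of $\phi$ to intervals. Translation is uniformly continuous on compact subsets of $L^2(\mathbb R)$. Since the period is at least 1, periodization is bounded on functions supported in an interval of bounded length. This proves (b).

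For (B), the generating functions are bounded. At each level $j<R$, boundedly many inner products in (c) are nonzero, and each is $\mathcal O(2^{(j-R)/2})$. This gives (c).

For (Z) and (P), it suffices to bound the corresponding sum over the wavelet basis on the line. Put

$$
c_m=\sup_k\sum_l|\langle\phi_{m,k},\phi_{0,l}\rangle|.
$$

Expanding $\phi_{0,l}$ at level $m$ gives $c_{m+m'}\le c_mc_{m'}$. By Cauchy–Schwarz, $c_m\le(2a+1)\sup_J\|\phi\|_{L^2(J)}$, where $J$ ranges over intervals of length $a2^{-m}$. Thus $c_m\to0$, and submultiplicativity makes the decay geometric. Since $\psi$ is a finite combination of the $\phi_{1,l}$,

$$
\sum_l|\langle\phi_{R,k},\psi_{j,l}\rangle|\le Cc_{R-j-1}\qquad(j<R).
$$

Summing over $j$, and adding $c_{R-j_0}$ for the scaling functions, proves (c). ∎

Fix $R>j_0$ and write $L=2^R$. Let $\{e_\nu\}$ consist of the $\varphi_{R,k}$, which we call *coarse*, and the $w_\lambda$ with $\lambda>N_R$, which we call *fine*. Let $t_\nu$ be their centres. The letter $\kappa$ always denotes a coarse index. Every $h\in\mathcal W$ has the expansion $h=\sum_\nu h_\nu e_\nu$, where $h_\nu=\langle h,e_\nu\rangle$. Localization gives

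$$
\|e_\nu\|_{L^1}\le(2A/L)^{1/2},\qquad \sum_\kappa(1+L|t_\kappa-t|)^{-2}\le4A\quad(t\in\mathbb T). \tag{3.1}
$$

The next result is a spatially local null space property.

**Proposition 3.2.** *For each $\gamma>0$ there is $K_\gamma$, depending only on $\gamma$, $A$ and $\varpi$, such that the following holds when $\epsilon M\ge K_\gamma L$. If $h\in\mathcal W$ has summable wavelet coefficients and $S_Mh=0$, then for every coarse $\kappa$,*

$$
|h_\kappa|\le\gamma\sum_\nu\frac{|h_\nu|}{(1+L|t_\kappa-t_\nu|)^2}. \tag{3.2}
$$

*Proof.* Let $n=\lceil M/2\rceil$ and $\theta=L/(\epsilon M)$. The Fejér kernel

$$
F(t)=\frac\epsilon n\Big(\frac{\sin\pi n\epsilon t}{\sin\pi\epsilon t}\Big)^2
$$

belongs to $\mathcal S_M$, has integral 1, and satisfies $0\le F(t)\le(2\epsilon M|t|^2)^{-1}$. Since $F*e_\kappa\in\mathcal S_M$,

$$
h_\kappa=\langle h,e_\kappa-F*e_\kappa\rangle=\sum_\nu h_\nu\langle e_\nu,e_\kappa-F*e_\kappa\rangle.
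$$

Split the convolution at $|t|=\sqrt\theta/L$. By Lemma 3.1(b), each inner product in the sum has modulus at most

$$
\|e_\kappa-F*e_\kappa\|\le\varpi(\sqrt\theta)+2\sqrt\theta.
$$

If $d=|t_\kappa-t_\nu|>4A/L$, then the supports of $e_\kappa$ and $e_\nu$ are at distance at least $d/2$. By (3.1), the inner product then has modulus at most

$$
\frac{2A}{L}\cdot\frac{2}{\epsilon Md^2}=\frac{4A\theta}{(Ld)^2}.
$$

Use the first bound when $Ld\le4A$ and the second otherwise. This gives (3.2) once $\theta$ is small enough. ∎

### 3.2 Proof of Theorem 2.1

Choose $\rho\in(0,1)$ with $2(1+\rho)/(1-\rho)\le2+\vartheta$. Then choose $\gamma\in(0,1/(4A))$ with $4A^2\gamma/(1-4A\gamma)\le\rho$. Let $R$ be the least integer above $j_0$ with $2^R\ge N$. Then $N_R\ge N$ and $L\le2^{j_0+1}N$, so Proposition 3.2 applies when $M\ge2^{j_0+1}K_\gamma N/\epsilon$.

Apply it to $h=\sum(\xi_\lambda-x_\lambda)w_\lambda$. Put

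$$
X=\|P_{[N_R]}(\xi-x)\|_{\ell^1},\qquad Y=\|P_{[N_R]}^\perp(\xi-x)\|_{\ell^1},\qquad Z=\sum_\kappa|h_\kappa|.
$$

Summing (3.2) over $\kappa$ and using (3.1) gives $Z\le4A\gamma(Z+Y)$. Lemma 3.1(b) and (c) give $X\le AZ$. Hence $X\le\rho Y$.

The inequality $\|\xi\|_{\ell^1}\le\|x\|_{\ell^1}$ and the triangle inequality give $Y\le X+2\|P_{[N_R]}^\perp x\|_{\ell^1}$. Therefore

$$
\|\xi-x\|_{\ell^1}=X+Y\le2\,\frac{1+\rho}{1-\rho}\,\|P_{[N_R]}^\perp x\|_{\ell^1}\le(2+\vartheta)\|P_{[N]}^\perp x\|_{\ell^1}.\qquad∎
$$

## 4 Proof of Theorem 2.2

Throughout this section $\epsilon=1$ and the system is (P) or (B). Thus $\mathcal W=L^2(\mathbb T)$, the $e_\nu$ form an orthonormal basis, and $Q_j1=1$ for $j>j_0$. After enlarging $A$, we also have the following translation property.

**(T)** *If $\tau\in L^{-1}\mathbb Z$ and $|t_\nu|>|\tau|+A/L$, then $e_\nu(\cdot-\tau)$ is again one of the functions $e_{\nu'}$, and it is coarse or fine according as $e_\nu$ is.*

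Indeed, at each level $j\ge R$, all but boundedly many functions at the endpoints are translates of one function by multiples of $2^{-j}$.

### 4.1 Preliminary results

For $0<\sigma\le1$, put $r=1-\sigma$ and let

$$
\Pi(t)=\frac{1-r^2}{|1-re^{2\pi it}|^2}
$$

be the Poisson kernel. It has integral 1. With an absolute constant $c_0$, it satisfies

$$
\frac{c_0^{-1}\sigma}{(\sigma+|t|)^2}\le\Pi(t)\le\frac{c_0\,\sigma}{(\sigma+|t|)^2},\qquad|\Pi'|\le\frac{4\pi}\sigma\Pi,\qquad\frac1{2\sigma}\le\|\Pi\|^2\le\frac2\sigma. \tag{4.1}
$$

Choose $\gamma$ so that $32A(A+1)c_0^2\gamma\le1/400$, and fix an integer $K\ge\max(2,K_\gamma)$. From now on $KL\le M<2KL$. Constants $C,C_1,C_2$ depend only on the wavelet system, which has now determined $K$.

**Lemma 4.1.** *There is an integer $J>R$ with $2^J\le CM$ such that the following hold.*

*(a) Each $q\in\mathcal S_M$ equals $S_Mg$ for some $g\in\operatorname{ran}Q_J$ with $\|g\|\le2\|q\|$.*

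*(b) Suppose that $p\in\mathcal S_M$ and $|\langle w_\lambda,p\rangle|\le1$ for all $\lambda$. Then $\|p\|_\infty\le C\sqrt M$ and $|\langle e_\kappa,p\rangle|\le A$ for coarse $\kappa$. Moreover $|\langle w_\lambda,p\rangle|<1$ whenever $w_\lambda$ has level at least $J$.*

*Proof.* Let $2^j$ be comparable to a large constant multiple of $M$. For an arc $\Gamma$ of length $2^{-j}$, let $\Gamma^*$ be the concentric arc of length $(4A+1)2^{-j}$. The restriction of $Q_jq$ to $\Gamma$ depends only on the restriction of $q$ to $\Gamma^*$. Since $Q_j$ is an orthogonal projection that preserves constants,

$$
\|q-Q_jq\|_{L^2(\Gamma)}\le\inf_{c\in\mathbb C}\|q-c\|_{L^2(\Gamma^*)}\le C2^{-j}\|q'\|_{L^2(\Gamma^*)}. \tag{4.2}
$$

Square and sum over the dyadic arcs, and use $\|q'\|\le\pi M\|q\|$. This gives $\|q-Q_jq\|\le\|q\|/2$ on $\mathcal S_M$ when $2^j/M$ is large enough. Thus $S_MQ_j$ is invertible on $\mathcal S_M$, with inverse of norm at most 2. This proves (a) for every $J\ge j$.

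In (b), Lemma 3.1(c) gives $|\langle\varphi_{j,k},p\rangle|\le A$ for every $j>j_0$ and every $k$. This includes the claim about coarse indices, and it implies $\|Q_jp\|_{L^2(\Gamma)}\le C$. Choose $\Gamma$ to contain a maximum point of $|p|$. Bernstein's inequality $\|p'\|_\infty\le\pi M\|p\|_\infty$ and (4.2) give

$$
2^{-j/2}(1-\pi M2^{-j})\|p\|_\infty\le\|p\|_{L^2(\Gamma)}\le C+C2^{-3j/2}M\|p\|_\infty.
$$

Taking $2^j/M$ large and bounded yields $\|p\|_\infty\le C\sqrt M$. Finally, if $w_\lambda$ has level $j'$, then

$$
|\langle w_\lambda,p\rangle|\le\|p\|_\infty\|w_\lambda\|_{L^1}\le C(M2^{-j'})^{1/2}.
$$

This is less than 1 for $j'\ge J$ when $2^J/M$ is a sufficiently large constant. ∎

For the rest of this section, $\nu$ ranges over the coarse indices and the fine indices of level less than $J$. The corresponding $e_\nu$ form an orthonormal basis of $\operatorname{ran}Q_J$. Since $2^J\le CL$, every arc of length $1/L$ contains at most $C$ of their centres.

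**Lemma 4.2.** *Let $1/L\le\sigma\le1$, and let $h\in\operatorname{ran}Q_J$ satisfy $S_Mh=0$. Put*

$$
\mu=\sum_\nu|h_\nu|\,\Pi(\cdot-t_\nu),\qquad\mu_{\rm c}=\sum_\kappa|h_\kappa|\,\Pi(\cdot-t_\kappa).
$$

*Then the following hold.*

*(a) $(A+1)\mu_{\rm c}\le\mu/400$ pointwise.*

*(b) $\|h\|\le\sqrt{2\sigma}\,\|\mu\|$, and $\Pi*|h|\le CL^{-1/2}\mu$ pointwise.*

*(c) For every bounded function $q$,*

$$
\Big|\Pi*(h\bar q)-\sum_\nu h_\nu\langle e_\nu,q\rangle\Pi(\cdot-t_\nu)\Big|\le\frac{C\|q\|_\infty}{\sqrt L}\cdot\frac{\mu}{L\sigma}.
$$

*(d) For any numbers $g_\nu$, we have $\big\|\sum_\nu|g_\nu|\Pi(\cdot-t_\nu)\big\|\le C\sqrt L\,\big(\sum_\nu|g_\nu|^2\big)^{1/2}$.*

*Proof.* Fix $t$ and $\nu$, and put $d=|t-t_\nu|$. We claim that

$$
\sum_\kappa(1+L|t_\kappa-t_\nu|)^{-2}(\sigma+|t-t_\kappa|)^{-2}\le32A(\sigma+d)^{-2}. \tag{4.3}
$$

By (3.1), the terms with $\sigma+|t-t_\kappa|\ge(\sigma+d)/2$ contribute at most $16A(\sigma+d)^{-2}$. For the other terms, $|t_\kappa-t_\nu|\ge(\sigma+d)/2$. Their sum is therefore at most

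$$
4(\sigma+d)^{-2}\sum_\kappa(L\sigma+L|t-t_\kappa|)^{-2}\le16A(\sigma+d)^{-2}.
$$

This proves (4.3). Combining (3.2), (4.1) and (4.3) gives $\mu_{\rm c}\le32Ac_0^2\gamma\,\mu$, which is (a).

All terms of $\mu$ are nonnegative, so $\|\mu\|^2\ge\|\Pi\|^2\sum|h_\nu|^2$. This gives the first claim in (b).

For $t'$ in the support of $e_\nu$, the derivative bound in (4.1) and $L\sigma\ge1$ give

$$
|\Pi(t-t')-\Pi(t-t_\nu)|\le C(L\sigma)^{-1}\Pi(t-t_\nu).
$$

Expand $h$ in the convolutions and use $\|e_\nu\|_{L^1}\le CL^{-1/2}$. This proves the second claim in (b), and also (c).

The kernel $\Pi$ varies by a bounded factor on arcs of length $1/L$. Hence $\sum_\nu\Pi(t-t_\nu)\le CL$. By Cauchy–Schwarz,

$$
\Big(\sum_\nu|g_\nu|\Pi(t-t_\nu)\Big)^2\le CL\sum_\nu|g_\nu|^2\Pi(t-t_\nu).
$$

Integration gives (d). ∎

Write $\Lambda_M=\{n_-,\dots,n_+\}$, so that $n_+-n_-=M-1$. The conjugate function $\tilde u$ of a real function $u$ is defined by $\tilde u[k]=-i\operatorname{sgn}(k)u[k]$.

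**Lemma 4.3.** *Let $h\in L^2(\mathbb T)$ satisfy $S_Mh=0$, and let $p\in\mathcal S_M$. For $\tau\in\mathbb R$ put*

$$
p^\tau=e^{-\pi i(n_++n_-)\tau}p(\cdot+\tau),\qquad u^\tau=\operatorname{Re}\big(\Pi*(h\overline{p^\tau})\big),\qquad\alpha=\pi(M-1)\tau.
$$

*Then $u=u^0$ has mean zero, and*

$$
\|u^\tau-u\cos\alpha-\tilde u\sin\alpha\|\le4\pi\,\frac{|\tau|}\sigma\,\|p\|_\infty\,\big\|\Pi*|h|\big\|.
$$

*Proof.* Both $h\bar p$ and $h\overline{p^\tau}$ have mean zero, because $h\perp\mathcal S_M$. For $k>0$, only indices with $k+l>n_+$ contribute to

$$
(h\bar p)[k]=\sum_{l\in\Lambda_M}h[k+l]\,\overline{p[l]}.
$$

Consequently, for $|z|<1$,

$$
\sum_{k>0}(h\bar p)[k]z^k=G(z)H(z),\qquad G(z)=\sum_{m\ge0}\overline{p[n_+-m]}\,z^m,\qquad H(z)=\sum_{m\ge1}h[n_++m]\,z^m.
$$

At $z=re^{2\pi it}$, this is the positive-frequency part of $\Pi*(h\bar p)$. Replacing $p$ by $p^\tau$ replaces $G(z)$ by $e^{-i\alpha}G(e^{2\pi i\tau}z)$.

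The maximum of $|G|$ on the unit circle is $\|p\|_\infty$. Cauchy's estimate therefore gives

$$
|G(e^{2\pi i\tau}z)-G(z)|\le2\pi|\tau|\sigma^{-1}\|p\|_\infty\qquad(|z|=r).
$$

Also, $t\mapsto H(re^{2\pi it})$ is the positive-frequency part of $\Pi*(h\,\overline{s_{n_+}})$, so its norm is at most $\|\Pi*|h|\|$. Thus the positive-frequency part of

$$
\Pi*(h\overline{p^\tau})-e^{-i\alpha}\,\Pi*(h\bar p)
$$

has norm at most $2\pi|\tau|\sigma^{-1}\|p\|_\infty\|\Pi*|h|\|$.

Apply the same argument to $\bar h$, $\bar p$ and the band $\{-n_+,\dots,-n_-\}$, and take complex conjugates. This gives the same bound for the negative frequencies, with $e^{i\alpha}$ in place of $e^{-i\alpha}$. For $k\ne0$ we have $e^{-i\alpha\operatorname{sgn}k}=\cos\alpha-i\operatorname{sgn}(k)\sin\alpha$, and this multiplier commutes with taking real parts. The lemma follows. ∎

### 4.2 Proof of Theorem 2.2

**Step 1: reduction to a finite-dimensional error.** By Lemma 4.1(a), problem (1.1) is feasible for all data. Let $\xi$ be any solution.

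Identify data with elements of $\mathcal S_M$. The optimal value of (1.1) is then a norm on this finite-dimensional space. Represent a norming functional at the given data by $p\in\mathcal S_M$. The data $S_Mw_\lambda$ have optimal value at most 1, and $\langle\tilde f,p\rangle=\|\xi\|_{\ell^1}$. Hence

$$
|\langle w_\lambda,p\rangle|\le1,\qquad\xi_\lambda\langle w_\lambda,p\rangle=|\xi_\lambda|\qquad(\lambda\in\mathbb N). \tag{4.4}
$$

Lemma 4.1(b) applies to $p$, and it shows that $\tilde f\in\operatorname{ran}Q_J$.

Put $\Delta=\|f-Q_Rf\|+\|y-\hat f_M\|_{\ell^2}$. Lemma 4.1(a) provides $g\in\operatorname{ran}Q_J$ with $S_Mg=S_M(\tilde f-Q_Rf)$ and $\|g\|\le2\Delta$. Set

$$
h=\tilde f-Q_Rf-g.
$$

Then $h\in\operatorname{ran}Q_J$, $S_Mh=0$ and $\|f-\tilde f\|\le\|h\|+3\Delta$. It suffices to prove

$$
\|h\|\le C(\delta_M+M^{-1})^{-1/2}\|g\|. \tag{4.5}
$$

For fine $\nu$ we have $h_\nu=\xi_\nu-g_\nu$. Thus (4.4) and Lemma 4.1(b) give

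$$
\big|h_\nu\langle e_\nu,p\rangle-|h_\nu|\big|\le\begin{cases}2|g_\nu|,&\nu\text{ fine},\\(A+1)|h_\nu|,&\nu\text{ coarse}.\end{cases}
$$

For $\sigma\in[1/L,1]$, define $\mu$ as in Lemma 4.2 and put $\chi=\sum_\nu|g_\nu|\Pi(\cdot-t_\nu)$. Parts (a) and (d) of that lemma yield

$$
\Big|\sum_\nu h_\nu\langle e_\nu,p\rangle\Pi(\cdot-t_\nu)-\mu\Big|\le\frac\mu{400}+2\chi,\qquad\|\chi\|\le C\sqrt L\,\|g\|. \tag{4.6}
$$

Let $D\ge A+1$ be a large constant, to be fixed in Steps 2 and 4. The constants $C,C_1,C_2$ in the estimates leading to its choice do not depend on $D$.

Suppose first that $\delta_M<D/L$. Take $\sigma=1$, so that $\Pi\equiv1$. The sum in (4.6) is then $\langle h,p\rangle=0$. Hence $\|h\|\le\mu\le3\chi\le C\sqrt L\|g\|$, which gives (4.5) in this case. From now on assume $\delta_M\ge D/L$.

**Step 2: an inequality for the conjugate function.** Put

$$
m=\lceil1/(4\delta_M)\rceil,\qquad\tau=m/L,\qquad\sigma=D\tau,\qquad\alpha=\pi(M-1)\tau.
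$$

Since $0<\delta_M\le1/2$, we have $m\delta_M\in[1/4,1/2]$. It follows that

$$
D/L\le\sigma\le D/(2\delta_ML)\le1/2. \tag{4.7}
$$

Moreover $2\alpha/\pi$ differs from an integer by $\pm m\delta_M$. Thus $(|\cos\alpha|,|\sin\alpha|)=(\cos\alpha',\sin\alpha')$ for some $\alpha'\in[\pi/8,3\pi/8]$. In particular,

$$
\frac{1-|\cos\alpha|}{|\sin\alpha|}\le\tan\frac{3\pi}{16}<0.67,\qquad\frac1{|\sin\alpha|}<3. \tag{4.8}
$$

Define $u$ and $u^{\pm\tau}$ as in Lemma 4.3. Since $\|p\|_\infty\le C\sqrt L$, for large $D$ the error in Lemma 4.2(c) is at most $\mu/400$ for each of $q=p,p^\tau,p^{-\tau}$. By (4.6),

$$
u\ge0.995\,\mu-2\chi. \tag{4.9}
$$

Call $\nu$ a *boundary index* if $|t_\nu|\le\tau+A/L$. Such indices satisfy $|t_\nu|\le\sigma$. Let $\mu_{\rm b}$ be their contribution to $\mu$.

For the other indices, (T) gives $|\langle e_\nu,p^{\pm\tau}\rangle|\le1$ if $\nu$ is fine, and $|\langle e_\nu,p^{\pm\tau}\rangle|\le A$ if $\nu$ is coarse. For boundary indices we use $|\langle e_\nu,p^{\pm\tau}\rangle|\le\|p\|_\infty\|e_\nu\|_{L^1}\le C$. Lemma 4.2(a) and (c) now give

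$$
|u^{\pm\tau}|\le1.005\,\mu+C\mu_{\rm b}. \tag{4.10}
$$

By Lemmas 4.3 and 4.2(b),

$$
u^{\pm\tau}=u\cos\alpha\pm\tilde u\sin\alpha+E_\pm,\qquad\|E_\pm\|\le CD^{-1}\|\mu\|.
$$

At each point choose the sign that maximizes $|u\cos\alpha\pm\tilde u\sin\alpha|$. Then (4.10) becomes

$$
|\cos\alpha|\,|u|+|\sin\alpha|\,|\tilde u|\le1.005\,\mu+C\mu_{\rm b}+|E_+|+|E_-|.
$$

Insert (4.9), divide by $|\sin\alpha|$ and use (4.8). With $E=3|E_+|+3|E_-|+6\chi$, we obtain the pointwise inequalities

$$
0.99\,\mu\le u+E,\qquad|\tilde u|\le0.7\,\mu+C_1\mu_{\rm b}+E, \tag{4.11}
$$

where

$$
\|E\|\le CD^{-1}\|\mu\|+C\sqrt L\,\|g\|. \tag{4.12}
$$

Since $u$ has mean zero, $\|u\|=\|\tilde u\|$. Taking norms in (4.11) therefore gives

$$
0.29\,\|\mu\|\le C_1\|\mu_{\rm b}\|+2\|E\|. \tag{4.13}
$$

**Step 3: the boundary term.** We show that $\|\mu_{\rm b}\|\le C\|E\|$. Put $\beta=\int\mu_{\rm b}$, which is the sum of $|h_\nu|$ over the boundary indices. For a constant $B\ge1$, let

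$$
\ell=\min(1,B\sigma),\qquad W(t)=\Big(\frac{\ell}{1-(1-\ell)e^{2\pi it}}\Big)^{5/9},
$$

using the principal branch. This is the boundary value of a function that is analytic near the closed unit disc and real at the origin. Hence $\operatorname{Im}W$ is the conjugate function of $\operatorname{Re}W$.

We have $|\arg W|\le5\pi/18$ and $|W(t)|\le\min(1,C\ell/|t|)^{5/9}$. Since $\tan(5\pi/18)<1.2$ and $10/9>1$,

$$
|\operatorname{Im}W|\le1.2\operatorname{Re}W,\qquad\|W\|^2\le C\ell. \tag{4.14}
$$

Also $W(0)=1$, $|W|\le1$ and $|W'|\le2\pi/\ell$. We claim that, with an absolute constant $c_1$,

$$
\int\mu_{\rm b}\,|W-1|\le c_1B^{-1/2}\beta. \tag{4.15}
$$

If $\ell=1$, then $W\equiv1$ and there is nothing to prove. Otherwise, fix a boundary index $\nu$. On the set $|t-t_\nu|\le\sqrt B\sigma$ we have $|W-1|\le2\pi(\sqrt B+1)/B$. By (4.1), the complement of this set has mass at most $2c_0/\sqrt B$ under $\Pi(\cdot-t_\nu)$. Multiplying by $|h_\nu|$ and summing proves (4.15).

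Because $u$ has mean zero, Parseval's identity gives $\int u\operatorname{Re}W=\int\tilde u\operatorname{Im}W$. Using (4.11) and (4.14),

$$
\begin{aligned}
0.99\int\mu\operatorname{Re}W&\le\int\tilde u\operatorname{Im}W+\|E\|\,\|W\|\\
&\le0.84\int\mu\operatorname{Re}W+C_1\int\mu_{\rm b}|\operatorname{Im}W|+2\|E\|\,\|W\|.
\end{aligned}
$$

Subtract the first term on the right and use $\mu\ge\mu_{\rm b}$. Since $\operatorname{Re}W\ge1-|W-1|$ and $|\operatorname{Im}W|\le|W-1|$, we obtain

$$
0.15\,\beta\le(C_1+1)c_1B^{-1/2}\beta+2\|E\|\,\|W\|.
$$

Fix $B$ so that $(C_1+1)c_1B^{-1/2}\le0.05$. Then (4.14) gives $\beta\le C\sqrt\sigma\,\|E\|$. By (4.1),

$$
\|\mu_{\rm b}\|\le\beta\,\|\Pi\|\le C\|E\|.
$$

**Step 4: conclusion.** Step 3, (4.13) and (4.12) give

$$
\|\mu\|\le C_2D^{-1}\|\mu\|+C\sqrt L\,\|g\|.
$$

Fix $D\ge2C_2$, large enough also for Step 2. Then $\|\mu\|\le C\sqrt L\|g\|$. By Lemma 4.2(b) and (4.7),

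$$
\|h\|\le C\sqrt{\sigma L}\,\|g\|\le C\delta_M^{-1/2}\|g\|.
$$

Since $\delta_M\ge1/M$ in the present case, this proves (4.5) and the theorem. ∎

## 5 Proof of Theorem 2.4

We first find a certificate that is saturated on two whole levels. We then combine the wavelets of these levels into a minimizer of large norm with bounded data.

### 5.1 Preliminary results

We use the following standard facts about the Daubechies wavelet with $v$ vanishing moments [11, 13]. The functions $\phi$ and $\psi$ are real, $\hat\phi(0)=1$, and $\hat\phi$ vanishes on $2\pi\mathbb Z\setminus\{0\}$. For some odd integer $q$,

$$
\hat\phi(2\omega)=m_0(\omega)\hat\phi(\omega),\qquad\hat\psi(2\omega)=\pm e^{-iq\omega}\,\overline{m_0(\omega+\pi)}\,\hat\phi(\omega).
$$

Finally,

$$
|m_0(\omega)|^2=1-c_v\int_0^\omega\sin^{2v-1}t\,dt,
$$

where $c_v$ is chosen to make this expression vanish at $\pi$.

**Lemma 5.1.** *Put $b_0=\hat\psi(2\pi)$, $b_1=\hat\psi(\pi)$ and $b=|\hat\phi(\pi)|$. Then*

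$$
|b_0|=|b_1|=b\ge2/\pi,\qquad b_0=\pm ib_1,\qquad|\hat\psi(2\pi2^{-k})|\le b\quad(k\ge2).
$$

*Proof.* Since $m_0$ has real coefficients, the refinement relations give $b_0=\pm\hat\phi(\pi)$ and $b_1=\pm i\hat\phi(\pi)$.

As a function of $\cos\omega\in[0,1]$, the quantity $|m_0(\omega)|^2$ is concave, with endpoint values $1/2$ and $1$. Hence $|m_0(\omega)|\ge\cos(\omega/2)$ on $[0,\pi/2]$, and

$$
b=\prod_{k\ge1}|m_0(\pi2^{-k})|\ge\prod_{k\ge1}\cos(\pi2^{-k-1})=2/\pi.
$$

Telescoping the identity $|\hat\phi(\omega/2)|^2=|\hat\phi(\omega)|^2+|\hat\psi(\omega)|^2$ gives

$$
\sum_{k\ge2}|\hat\psi(2\pi2^{-k})|^2=1-|\hat\phi(\pi/2)|^2=1-2b^2.
$$

This is less than $b^2$, because $3b^2\ge12/\pi^2>1$. ∎

### 5.2 Proof of Theorem 2.4

Let $j>\max(j_0,2)$, $n=2^j$ and $M=2n+1$, so that $\Lambda_M=\{-n,\dots,n\}$. In this proof $\psi_{j',k}$ denotes the periodized wavelet. Its Fourier coefficients are

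$$
\psi_{j',k}[l]=2^{-j'/2}\hat\psi(2\pi l2^{-j'})\,e^{-2\pi ilk2^{-j'}}.
$$

Define

$$
p=\operatorname{Re}(\zeta s_n),\qquad\zeta=\sqrt n\,(b_0+\sqrt2\,b_1)/b^2.
$$

Then $p\in\mathcal S_M$ and $\langle\psi_{j',k},p\rangle=\operatorname{Re}(\bar\zeta\,\psi_{j',k}[n])$. By Lemma 5.1,

$$
\langle\psi_{j,k},p\rangle=1,\qquad\langle\psi_{j+1,k},p\rangle=(-1)^k,\qquad|\langle\psi_{j',k},p\rangle|\le\sqrt3/2\quad(j'\ge j+2).
$$

The basis elements of level less than $j$ are orthogonal to $p$, by the vanishing of $\hat\phi$ on $2\pi\mathbb Z\setminus\{0\}$.

For nonnegative continuous functions $u_0,u_1$ on $\mathbb T$, put

$$
F=\frac1{\sqrt n}\sum_{k=0}^{n-1}u_0\Big(\frac kn\Big)\psi_{j,k}+\frac1{\sqrt{2n}}\sum_{k=0}^{2n-1}(-1)^ku_1\Big(\frac k{2n}\Big)\psi_{j+1,k}.
$$

The coefficient sequence of $F$ has $\ell^1$ norm $\langle F,p\rangle$. Any sequence with the same samples has $\ell^1$ norm at least this large, because all coefficients of $p$ have modulus at most 1. Hence $F$ is a reconstruction produced by (1.1) from its own samples.

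We now choose $u_0$ and $u_1$. Write $(1-z)^{-1/2}=\sum_{k\ge0}a_kz^k$, where $a_k$ is comparable to $(1+k)^{-1/2}$. With $m=n/4$, let

$$
Z(t)=\sum_{k=0}^m(1-k/m)\,a_ke^{2\pi ikt}.
$$

This is a Fejér mean of an integrable function with values in the convex sector $|\arg z|\le\pi/4$. So $Z$ takes its values in the same sector. Also $\|Z\|^2\ge c\log n$.

Since $b_0$ and $b_1$ are perpendicular and of equal length, the equation

$$
b_0u_0+b_1u_1=\frac{b_0+b_1}{\sqrt2\,b}\,Z \tag{5.1}
$$

defines nonnegative trigonometric polynomials $u_0,u_1$ of degree at most $m$. Their Fourier coefficients are $\mathcal O((1+|k|)^{-1/2})$. The degrees of $u_0^2$ and $u_1^2$ are less than $n$, so their averages over the two grids equal their integrals. Thus

$$
\|F\|^2=\|u_0\|^2+\|u_1\|^2=\|Z\|^2/b^2\ge c\log n. \tag{5.2}
$$

It remains to estimate the samples. Since $F$ is real, it is enough to consider frequencies between $0$ and $n$. The only coefficients in this range that can be nonzero are, for $0\le k\le m$,

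$$
F[k]=\hat\psi(2\pi k/n)\,u_0[k],
$$

$$
F[n-k]=\hat\psi(2\pi-2\pi k/n)\,u_0[-k]+\hat\psi(\pi-\pi k/n)\,u_1[-k].
$$

By (5.1), the number $b_0u_0[-k]+b_1u_1[-k]$ vanishes for $k\ge1$ and has modulus 1 for $k=0$. Since $\hat\psi$ is Lipschitz and $\hat\psi(0)=0$,

$$
2\le\|S_MF\|^2\le2+C\sum_{k=1}^m\frac{k^2}{n^2(1+k)}\le C.
$$

Take $f=S_MF$ and $\tilde f=F$. Then $f\ne0$ and $\|f\|\le C$. By (5.2), $\|f-\tilde f\|\ge c\sqrt{\log n}-C$. This proves the theorem for large $j$. ∎

## 6 Concluding remarks

For compactly supported orthonormal multiresolution wavelets, the linear sampling rate of (1.1) requires neither smoothness nor any arithmetic condition on the density. For the bases (P) and (B) with integer frequencies, the same method matches least squares in $L^2$ up to a constant, in both accuracy and noise sensitivity, once $M$ is kept away from the resonances. The choice $M=\lfloor2^m/3\rfloor$ with $m$ large does this without knowledge of $K$.

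Two questions are not settled here. First, at the resonances of Theorem 2.4, the worst-case constant lies between orders $\sqrt{\log M}$ and $\sqrt M$, and its exact growth is unknown. The lower bound concerns the worst minimizer, so a particular rule for selecting a minimizer might do better.

Second, the proof of Theorem 2.2 uses the fact that the wavelets span the whole sampling space, through the uniform bound on the certificate in Lemma 4.1. It does not cover oversampling, which includes the experiment in [15] with $\epsilon=1/2$. In that regime Theorem 2.1 applies, but we do not prove $L^2$ quasi-optimality.
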